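# A Short Proof of the Error Bounds for Sorted Concave Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalties admit many local solutions. Feng and Zhang showed that, with a sorted penalty, the solutions reachable from the origin adapt both to unknown sparsity and to signal strength, under a restricted eigenvalue condition alone. We give a shorter proof of their main theorem. The restricted eigenvalue condition is extended to an inequality on the whole space, after which a scalar quadratic inequality keeps every solution on a path inside the cone. The noise is controlled by two applications of Markov's inequality and one of Gaussian isoperimetry. The proof covers fixed and sorted penalty levels, approximate solutions, the local convex approximation and all seminorm losses. Its constants are at least as good as the original ones.

## 1 Introduction

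This paper has one aim: to simplify the proof of the main error bound of Feng and Zhang [6] for concave penalized least squares estimation (PLSE). That bound is their Theorem 6, whose deterministic part is their Theorem 4. Numbering and comparisons refer to the arXiv version of [6].

The data follow the regression model
$$y=X\beta^*+\varepsilon, \tag{1.1}$$
where each column of $X\in\mathbb R^{n\times p}$ has squared length $n$. The estimators are exact or approximate stationary points of
$$\|y-Xb\|_2^2/(2n)+\mathrm{Pen}(b). \tag{1.2}$$

For $s$-sparse $\beta^*$, the Lasso [13] attains the squared error rate $\sigma^2(s/n)\log p$ under the restricted eigenvalue (RE) condition of Bickel et al. [2]. The Slope [3] improves $\log p$ to $\log(p/s)$ without knowledge of $s$ [10, 1]. Concave penalties such as the SCAD [5] and the MCP [15] instead remove the bias on large coefficients. Feng and Zhang obtained both gains at once. Their rate is $\sigma^2\{s+s_1\log(p/s)\}/n$, where $s_1$ is a weighted count of the weak signals.

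The only proof we know is the original one, and it has two laborious parts. The first shows that the error stays in the RE cone along a chain of solutions. It treats small and large errors separately and balances four auxiliary constants [6, Proposition 6]. The second controls the noise. It takes a union bound over blocks of order statistics and compares three random functionals [6, Lemma 3 and Proposition 7].

We replace both parts. For the first, we add to the RE inequality a term that measures by how much a vector misses the cone. The same quantity already appears in the basic inequality, and cone membership follows without cases. This is close in spirit to Loh and Wainwright [8], who linearize a quadratic tolerance term by imposing an $\ell_1$ constraint. Here the preceding solution on the chain does that job, as in the familiar continuity argument of analysis.

For the second part, one exponential sum controls all ranks beyond a multiple of $s$. This use of Markov's inequality is the argument behind the e-BH procedure of Wang and Ramdas [14]. Related bounds for Gaussian order statistics, with larger constants, appear in [1, Appendix E] and [9, Lemma A.3].

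We keep from [6] the basic inequality, the treatment of a sorted penalty as a maximum over permutations, and the division of the ranks into two ranges. The passage from a median to a high-probability bound through a term in $\|Xu\|_2$ is due to Bellec et al. [1]. No result of these papers is assumed. We quote only two classical facts about Gaussian measure, stated in the Appendix.

Section 2 describes the penalties and the solutions. Section 3 states the error bounds and checks that they contain the theorem of [6]. Section 4 applies the same device at the larger penalty levels used for variable selection. Proofs are collected in the Appendix.

**Notation:** Let $\Sigma=X^TX/n$, $S=\mathrm{supp}(\beta^*)$ and $s=|S|$, with $1\le s<p$. The target $\beta^o$ is a vector supported in $S$, and $z=X^T(y-X\beta^o)/n$. For $u\in\mathbb R^p$, $u_j^\#$ is the $j$-th largest of all the $|u_i|$, and $u_{(j)}$ is the $j$-th largest of those with $i\notin S$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $x_+=\max(x,0)$.

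## 2 Penalty functions

### 2.1 Penalty levels and concavity

The sub-differential $\partial\mathrm{Pen}(b)$ consists of the vectors $g$ such that
$$\liminf_{t\downarrow0}\{\mathrm{Pen}(b+tu)-\mathrm{Pen}(b)\}/t\ge g^Tu\quad\text{for all }u.$$
Given $\lambda_{s+1}\ge\dots\ge\lambda_p\ge0$ with $\lambda=\lambda_{s+1}>0$, define the seminorm
$$N(u)=\sum_{j=1}^{p-s}(\lambda_{s+j}/\lambda)\,u_{(j)}.$$
A penalty has these *levels*, and *bias* $w$, if for every $u$ there is a $g=g(u)\in\partial\mathrm{Pen}(\beta^o)$ with
$$g_{S^c}^Tu_{S^c}\ge\lambda N(u),\qquad \|g_S\|_2\le\lambda w. \tag{2.1}$$
It has *concavity* at most $\kappa\ge0$ at $b$ if
$$(b-\beta^o)^T(g-g')\le\kappa\|b-\beta^o\|_2^2\quad\text{for all } g\in\partial\mathrm{Pen}(\beta^o),\ g'\in\partial\mathrm{Pen}(b). \tag{2.2}$$

A fixed level $\lambda$ in the sense of [6] means that $g_{S^c}$ can be any point of $[-\lambda,\lambda]^{p-s}$. Then (2.1) holds with $N(u)=\|u_{S^c}\|_1$. This is the case of their separable and mixed penalties. Their condition $\|g\|_\infty\le\eta_*\lambda$ gives $w=\eta_*\sqrt s$. Since only (2.1) and (2.2) are used, the sub-differential may also be replaced throughout by its completion [6, (2.8)].

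### 2.2 Sorted concave penalties

For $\lambda_1\ge\dots\ge\lambda_p\ge0$, the sorted penalty built from a family $\rho(t;\ell)$ is $\rho_\#(b)=\sum_{j=1}^p\rho(b_j^\#;\lambda_j)$. The next statement is essentially Proposition 2 of [6], and we include its proof for completeness.

**Proposition 1.** *Let $\rho(t;\ell)$ be even in $t$, with $\rho(t;\ell)+\kappa t^2/2$ convex in $t$. Suppose the right derivative $\dot\rho(t;\ell)$ equals $\ell$ at $t=0$ and is nondecreasing in $\ell$ for almost every $t>0$. Then $\rho_\#$ satisfies (2.2) at every $b$, and it satisfies (2.1) with*
$$\lambda^2w^2=\sum_{j=1}^s\dot\rho\big((\beta^o)_j^\#;\lambda_j\big)^2 .$$

For the sorted MCP, $\dot\rho(t;\ell)=(\ell-\kappa t)_+$, so large coefficients contribute nothing to $w$.

### 2.3 Approximate solutions and local convex approximation

By a *solution* we mean a vector $\hat\beta$ with
$$X^T(y-X\hat\beta)/n=\hat g+\nu,\qquad \hat g\in\partial\mathrm{Pen}(\hat\beta), \tag{2.3}$$
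where the penalty satisfies (2.1), and (2.2) at $\hat\beta$. The vector $\nu$ is the approximation error, and $h=\hat\beta-\beta^o$ is the estimation error. Each solution carries its own $\lambda,N,w,\kappa$ and $\nu$, all of which may depend on the data.

The local convex approximation (LCA) of [6] needs no separate analysis. It writes $\mathrm{Pen}=\mathrm{Pen}_+-\mathrm{Pen}_-$, with both parts convex and $\mathrm{Pen}_-$ continuously differentiable. A step from $b^{old}$ solves
$$X^T(y-X\hat\beta)/n\in\partial\mathrm{Pen}_+(\hat\beta)-\nabla\mathrm{Pen}_-(b^{old})+\nu_{approx}.$$
This is (2.3) for the convex penalty $\mathrm{Pen}_+(b)-b^T\nabla\mathrm{Pen}_-(\beta^o)$, with
$$\nu=\nu_{approx}+\nabla\mathrm{Pen}_-(\beta^o)-\nabla\mathrm{Pen}_-(b^{old}).$$
That penalty has the same sub-differential at $\beta^o$ as $\mathrm{Pen}$. An LCA step is therefore a solution with $\kappa=0$ and the same $\nu$ as in [6, (4.15)].

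## 3 Error bounds at smaller and sorted penalty levels

### 3.1 The restricted eigenvalue condition

Fix $\eta\in(0,1)$ and $\xi,\gamma>0$. Put $R=(1-\eta)\xi\sqrt s$ and, for $r\ge0$,
$$F(u)=\max\{\|u\|_2,(\gamma u^T\Sigma u)^{1/2}\},\qquad G_r(u)=(1-\eta)N(u)-rF(u).$$
The cone of [6] is $\{u:G_R(u)\le0\}$. Let $\mathscr C$ be the union of these cones over the seminorms $N$ under consideration, and let
$$\phi=\inf_{0\ne u\in\mathscr C}u^T\Sigma u/\|u\|_2^2 .$$
This is $\mathrm{RE}_\#^2(S;\xi,\gamma)$ in [6]. Throughout this section we assume the RE condition: $\phi>0$, and $\kappa\le\phi$ for all solutions considered.

### 3.2 Good solutions

We say that a solution has *radius* $r\ge0$ if, with $g=g(h)$ from (2.1),
$$h^T(z-\nu)-h_S^Tg_S\le\lambda\{\eta N(h)+rF(h)\}. \tag{3.1}$$
It then has every larger radius as well. By (2.3), $\Sigma h=z-\nu-\hat g$, so (2.2) gives
$$h^T\Sigma h\le h^T(z-\nu-g)+\kappa\|h\|_2^2.$$
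With (2.1) and (3.1), this becomes the basic inequality
$$h^T\Sigma h+\lambda G_r(h)\le\kappa\|h\|_2^2 . \tag{3.2}$$

A solution is *good* in each of the following cases.

(a) Its error lies in $\mathscr C$. This is so for $\hat\beta=0$, because $N(\beta^o)=0$.

(b) It has radius $R$ and $\kappa=0$.

(c) It ends a finite chain of solutions with a common radius $r<R$. The chain starts at a solution of type (a) or (b). Each step $d=\hat\beta-\tilde\beta$, from a member $\tilde\beta$ to the next member $\hat\beta$, satisfies
$$\kappa\{(1-\eta)\tilde N(d)+rF(d)\}<(R-r)^2\lambda, \tag{3.3}$$
where $\tilde N$ belongs to $\tilde\beta$, while $\kappa$ and $\lambda$ belong to $\hat\beta$.

The difficulty in case (c) is that the RE condition cancels the right side of (3.2) only when $h$ is already known to lie in $\mathscr C$. Outside $\mathscr C$, however, $G_r(u)>(R-r)\|u\|_2$. The RE condition therefore extends to all of $\mathbb R^p$ at the cost of a term quadratic in $G_r$, and the following observation applies.

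**Lemma 1.** *Let $\lambda>0$ and $K\ge0$, and let $Q,G,\tilde G$ be real functions with*
$$Q(u)\le u^T\Sigma u+K\,G(u)_+\tilde G(u)_+\quad\text{for all }u\in\mathbb R^p. \tag{3.4}$$
*If $h^T\Sigma h+\lambda G(h)\le Q(h)$ and $K\tilde G(h)<\lambda$, then $G(h)\le0$.*

### 3.3 Analytic error bounds

**Theorem 1.** *The error $h$ of a good solution lies in $\mathscr C$. If the solution has radius $r$ and $\kappa\le(1-1/C)\phi$ with $C\ge1$, then for every seminorm $\|\cdot\|$,*
$$\|h\|\le C\lambda\sup_{0\ne u\in\mathscr C}\frac{\|u\|\{rF(u)-(1-\eta)N(u)\}}{u^T\Sigma u}. \tag{3.5}$$
*Under the same conditions, with $\phi_\gamma=\min(\phi,1/\gamma)$,*
$$\frac{\|h_S\|_1+N(h)}{\sqrt s+r/(1-\eta)}\le F(h)\le\Big(\frac{h^T\Sigma h}{\phi_\gamma}\Big)^{1/2}\le\frac{C\lambda r}{\phi_\gamma}. \tag{3.6}$$

The radius in (3.5) may be much smaller than the one used along the chain. This is how strong signals improve the rate.

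### 3.4 Probabilistic error bounds

Now let $\beta^o$ be the least squares estimator on $S$, so that $z_S=0$. Assume
$$y-X\beta^o\sim \mathcal N(0,V^o),\qquad V^o\preceq\sigma^2I_n. \tag{3.7}$$
This holds when $\varepsilon$ is centered Gaussian with covariance at most $\sigma^2I_n$. Choose thresholds $\tau_1\ge\dots\ge\tau_{p-s}$ and a constant $M>0$ in one of two ways.

*Fixed level.* For $L>0$ with $\Phi(-L)\le s/p$, set
$$\tau_j=L,\qquad M^2=4s/(L^2+2). \tag{3.8}$$

*Sorted levels.* Let $A>1$ and $\theta=(1-A^{-2})^{1/2}$. Let $\alpha,q\in(0,1)$ satisfy
$$m:=s/q\le p,\qquad 2\alpha^{A^2}\le\theta(1-q)^2. \tag{3.9}$$
With $L_x=\{2\log(p/(\alpha x))\}^{1/2}$, set
$$\tau_j=AL_{s+j},\qquad M^2=\frac{4p(\alpha m/p)^{A^2}}{q(A^2L_m^2+2)}. \tag{3.10}$$

**Proposition 2.** *Assume (3.7). For either choice and every $t\ge0$, the event*
$$\Omega_t=\Big\{\frac{\sqrt n}{\sigma}u^Tz\le\sum_{j=1}^{p-s}\tau_ju_{(j)}+M\|u_{S^c}\|_2+t(u^T\Sigma u)^{1/2}\ \text{ for all }u\Big\}$$
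*has probability at least $\Phi(t)$.*

Fix $\eta_1\in[0,\eta)$, and put $\eta'=\eta-\eta_1$ and $\mu=M/\tau_1$. As in [6], we require of the levels and the approximation error that
$$\lambda_{s+j}\ge\frac{\sigma\tau_j}{\eta'\sqrt n}\ \text{ for all }j,\qquad u^T\nu\le\lambda\{\eta_1N(u)+r_2\|u\|_2\}\ \text{ for all }u, \tag{3.11}$$
where $r_2\ge0$. The sorted levels $\lambda_j=A\sigma L_j/(\eta'\sqrt n)$ meet the first requirement and do not involve $s$. The main theorem follows.

**Theorem 2.** *Assume (3.7) and the RE condition, and consider solutions satisfying (3.11).*

*(i) On $\Omega_t$, each of them has radius*
$$(\eta'^2\mu^2+w^2)^{1/2}+r_2+\frac{\eta't}{\tau_1\sqrt\gamma}. \tag{3.12}$$

*(ii) Let $a>1$ and $r>0$. With probability at least*
$$1-\tfrac12\exp\Big\{-\frac{\gamma r^2\tau_1^2}{2a^2\eta'^2}\Big\}, \tag{3.13}$$
*the bounds (3.5) and (3.6) hold simultaneously for all seminorms and all good solutions such that*
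$$\kappa\le(1-1/C)\phi,\qquad (\eta'^2\mu^2+w^2)^{1/2}+r_2\le(1-1/a)r .$$

When (3.12) is below $R$, part (i) also supplies the radius requirements in (b) and (c). A chain from the origin then has only to respect the step size (3.3).

**Corollary 1.** *Let $\varepsilon$ be centered Gaussian with covariance at most $\sigma^2I_n$. Keep $\eta,\eta_1,\xi,\gamma,A,\alpha,q,C$ fixed, and suppose $1/\phi=O(1)$. A good solution of radius $R$ with (3.11), $\kappa\le(1-1/C)\phi$ and $\lambda=O(\sigma\tau_1/\sqrt n)$ satisfies*
$$\frac{\|X(\hat\beta-\beta^*)\|_2^2}{n}+\|\hat\beta-\beta^*\|_2^2+\frac{N(\hat\beta-\beta^*)^2}{s}=O_P(1)\Big\{\lambda^2(w^2+r_2^2)+\frac{\sigma^2s}{n}\Big\}.$$

With $\lambda^2\asymp\sigma^2\log(p/s)/n$, $s_1=w^2$ and $r_2=0$, this is the rate quoted in the Introduction.

### 3.5 Comparison with the original statement

This subsection matches notation and constants with [6]. It is not used in the proofs.

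Theorem 6 of [6] has three misprints, which we read in accordance with its proof (their Lemma 3 and Proposition 7):

- The constant $a$ must exceed $1$.
- The indicator in $\mu_{\#,s}$ is that of $s>0$.
- The last exponent contains $r_1^2$ rather than $r_1$.

For a fixed level, their Proposition 7 specifies the constants, and they are those of (3.8).

*The solutions.* Their condition $\Delta(r,\cdot,\cdot)\le1$ is (3.1), required for all vectors in place of $h$. Their solutions in the cone and their LCA solutions therefore fall under (a) and (b). Their chains start at $0$ and have radius $r=(1-\eta-a_1)\xi\sqrt s$, by their (4.23). The steps obey $N(d)+\sqrt sF(d)\le a_0s\lambda$, where the constants of their Proposition 6 give
$$a_0s\le\frac{(R-r)^2}{2\kappa(1-\eta+r/\sqrt s)}.$$
Hence (3.3) holds with a factor of two to spare. Their definition and proof use one sorted norm for both ends of a step. Condition (3.3) also allows the two norms to differ.

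*The sorted levels.* They take $q=1-(2p_{\alpha,A})^{1/2}>0$ with $s/q\le p$, where
$$p_{\alpha,A}=2\alpha\sum_{k\ge0}\alpha^{(A-1)A^k}.$$
This $q$ satisfies (3.9). Indeed, let $k_0$ be the least integer with $A^{k_0}>A+1$. The first $k_0$ terms give $p_{\alpha,A}\ge2k_0\alpha^{A^2}$. Also $1-k_0\theta\le(1-\theta^2)^{k_0}=A^{-2k_0}<1/4$, so $2k_0>1/\theta$. Thus $(1-q)^2=2p_{\alpha,A}\ge2\alpha^{A^2}/\theta$. For this $q$, their constant is
$$\mu_{\#,s}^2=\frac{8p(m/p)^{A^2}}{q\tau_1^2(A^2L_m^2+2)}=2\alpha^{-A^2}\mu^2>\mu^2 .$$

*The conclusions.* Apply Theorem 2(ii) with $(w,r)=(\eta_*\sqrt s,R)$ for the first assertion of their Theorem 6. For the second, apply it also with $(w,r)=(s_1,r_1)$, in the notation of that theorem. For sorted levels, the exponent in (3.13) is $A^2$ times theirs. The bound (3.5) is their Theorem 4. The last display of that theorem tacitly uses $\gamma\phi\le1$, in which case it follows from (3.6).

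## 4 Larger penalty levels

Theorems 1–3 of [6] use a smaller cone and rest on a separate chain argument, their Proposition 5. Lemma 1 replaces that argument too.

Let $\beta^o$ be any vector supported in $S$ with $\|z\|_\infty<\eta\lambda_*$. Put $\mathscr C_1=\{u:\|u_{S^c}\|_1\le\xi\|u_S\|_1\}$ and
$$\phi_1=\inf_{0\ne u\in\mathscr C_1}\frac{s\,u^T\Sigma u}{\|u_S\|_1^2},\qquad \phi_2=\inf_{0\ne u\in\mathscr C_1}\frac{u^T\Sigma u}{\|u\|_2^2},$$
and assume $\phi_2>0$. Relax the right side of (2.2) to $Q(h)=\kappa_1\|h\|_1^2+\kappa_2\|h\|_2^2$, with $\kappa_1,\kappa_2\ge0$. Write $v=(g(h)+\nu-z)/\lambda$. Let $\mathscr B$ be the set of solutions with a fixed level $\lambda\ge\lambda_*$ such that
$$\hat\beta_j\nu_j\ge0\ \text{ for all }j,\qquad \|v_S\|_\infty\le(1-\eta)\xi,\qquad \bar\kappa:=\kappa_2+(1+\xi)^2s\kappa_1\le\phi_2 .$$
A member of $\mathscr B$ is *connected to $0$* if no two disjoint closed sets covering $\mathscr B$ separate it from $0$.

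**Theorem 3.** *If $\hat\beta\in\mathscr B$ is connected to $0$, then $h\in\mathscr C_1$. Every $\hat\beta\in\mathscr B$ with $h\in\mathscr C_1$ has the following properties.*

*(i) If $\|\hat g+\nu\|_\infty+\eta\lambda_*\le\bar\lambda$, then*
$$\phi_2\|h\|_2^2\le h^T\Sigma h\le\bar\lambda\|h\|_1\le(1+\xi)^2\bar\lambda^2s/\phi_1.$$

*(ii) If $v_S=0$, then $\hat\beta_{S^c}=0$. If in addition $\bar\kappa$ is less than the smallest eigenvalue of $\Sigma_{S,S}$, then $\hat\beta=\beta^o$.*

*(iii) If $\bar\kappa\le(1-1/C)\phi_2$ with $C\ge1$, then for every seminorm,*
$$\|h\|\le C\lambda\sup_{0\ne u\in\mathscr C_1}\frac{\|u\|\{v_S^Tu_S-(1-\eta)\|u_{S^c}\|_1\}}{u^T\Sigma u}.$$

These are the principal RE conclusions of their Theorems 1–3. We do not revisit the refinements there for cone invertibility factors and separable penalties.

## A Appendix

The proofs appear in the order of the statements. We use two facts about a standard Gaussian vector $\zeta\in\mathbb R^n$. The second is needed only for a fixed level.

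- *Isoperimetry* [4, 11]. If $E$ is closed and $\mathbb P\{\zeta\in E\}\ge1/2$, then $\mathbb P\{\mathrm{dist}(\zeta,E)\le t\}\ge\Phi(t)$ for $t\ge0$.
- *Median and mean* [7]. If $f$ is convex and $f(\zeta)$ is integrable, then $\mathbb P\{f(\zeta)\le\mathbb Ef(\zeta)\}\ge1/2$.

**Proof of Proposition 1.** For $t\ge t'\ge0$ and $\ell\ge\ell'$, integrating $\dot\rho$ over $[t',t]$ gives
$$\rho(t;\ell)+\rho(t';\ell')\ge\rho(t;\ell')+\rho(t';\ell).$$
Hence $\rho_\#(b)$ is the maximum of $P_\pi(b)=\sum_j\rho(b_{\pi(j)};\lambda_j)$ over all permutations $\pi$. It follows that $\rho_\#+\kappa\|\cdot\|_2^2/2$ is convex, and (2.2) is the monotonicity of its sub-differential.

Given $u$, let $\pi$ list $S$ by decreasing $|\beta_i^o|$ and then $S^c$ by decreasing $|u_i|$. Since $P_\pi\le\rho_\#$ with equality at $\beta^o$, we have $\partial P_\pi(\beta^o)\subseteq\partial\rho_\#(\beta^o)$. The first set contains the vector
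$$g_{\pi(j)}=\begin{cases}\mathrm{sgn}(\beta^o_{\pi(j)})\,\dot\rho(|\beta^o_{\pi(j)}|;\lambda_j),&j\le s,\\ \mathrm{sgn}(u_{\pi(j)})\,\lambda_j,&j>s,\end{cases}$$
which satisfies (2.1). $\square$

**Proof of Lemma 1.** The hypotheses give $\lambda G(h)\le KG(h)_+\tilde G(h)_+$. If $G(h)>0$, division yields $\lambda\le K\tilde G(h)_+$, a contradiction. $\square$

**Proof of Theorem 1.** In case (a), $h\in\mathscr C$ by assumption. In case (b), (3.2) gives $G_R(h)\le0$, so $h\in\mathscr C$.

For (c), consider a step from $\tilde\beta$ to $\hat\beta$, and suppose that $\tilde h=\tilde\beta-\beta^o\in\mathscr C$. Define $\tilde G_r$ with $\tilde N$ in place of $N$. For every $u$,
$$\kappa\|u\|_2^2\le u^T\Sigma u+K\,G_r(u)_+\tilde G_r(u)_+,\qquad K=\kappa/(R-r)^2 .$$
On $\mathscr C$ this follows from $\kappa\le\phi$. Off $\mathscr C$ it holds because both factors exceed $(R-r)\|u\|_2$. The RE condition and (3.2) for $\tilde\beta$ give $\tilde G_r(\tilde h)\le0$. By the triangle inequality and (3.3),
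$$K\tilde G_r(h)\le K\{(1-\eta)\tilde N(d)+rF(d)\}<\lambda .$$
Lemma 1 and (3.2) now give $G_r(h)\le0$, so $h\in\mathscr C$. Induction along the chain proves the first assertion.

Now let $r$ be any radius of the good solution. As $h\in\mathscr C$, we have $\kappa\|h\|_2^2\le(1-1/C)h^T\Sigma h$, and (3.2) becomes
$$h^T\Sigma h\le C\lambda\{rF(h)-(1-\eta)N(h)\}. \tag{A.1}$$
For $h\ne0$, multiplying by $\|h\|/h^T\Sigma h$ gives (3.5). For $h=0$, any nonzero $u$ supported in $S$ shows that the supremum is nonnegative. Finally, (A.1) gives $(1-\eta)N(h)\le rF(h)$ and $\phi_\gamma F(h)^2\le h^T\Sigma h\le C\lambda rF(h)$. With $\|h_S\|_1\le\sqrt sF(h)$, these yield (3.6). $\square$

**Proof of Proposition 2.** The event depends only on $z$, so we may take $y-X\beta^o=\sigma B\zeta$ with $B=(V^o)^{1/2}/\sigma$. This matrix has operator norm at most $1$, and $X_S^TB=0$ because $z_S=0$. Put
$$Z(\zeta)=\frac{X^TB\zeta}{\sqrt n}=\frac{\sqrt n\,z}{\sigma},\qquad D(\zeta)=\sum_{j=1}^{p-s}(Z_{(j)}-\tau_j)_+^2 .$$

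It suffices to prove $\mathbb P\{D\le M^2\}\ge1/2$. By isoperimetry, we can then write $\zeta=\zeta'+\zeta''$ with $D(\zeta')\le M^2$ and $\|\zeta''\|_2\le t$, with probability at least $\Phi(t)$. The rearrangement and Cauchy–Schwarz inequalities give
$$u^TZ(\zeta')\le\sum_j\tau_ju_{(j)}+M\|u_{S^c}\|_2,\qquad u^TZ(\zeta'')\le t(u^T\Sigma u)^{1/2}.$$
Their sum is the inequality defining $\Omega_t$.

Each $Z_i$ is centered Gaussian with variance at most $1$. Expectations of increasing functions of $|Z_i|$ are thus bounded by their standard normal values. For $\tau\ge0$ we use $2\Phi(-\tau)\le e^{-\tau^2/2}$ and
$$\mathbb E(|Z_i|-\tau)_+^2\le4\Phi(-\tau)/(\tau^2+2), \tag{A.2}$$
a bound going back to [12]. To verify (A.2), let $J_k=\int_0^\infty x^k\varphi(\tau+x)\,dx$. Integration by parts gives $\tau J_1+J_2=J_0$ and $\tau J_2+J_3=2J_1$. Hence $(\tau^2+2)J_2\le2J_0=2\Phi(-\tau)$, while the left side of (A.2) is at most $2J_2$.

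For a fixed level, $D=\sum_{i\notin S}(|Z_i|-L)_+^2$ is convex in $\zeta$, and $\mathbb ED\le M^2$ by (A.2). The comparison of median and mean gives the claim.

For sorted levels, consider the two sums
$$U=\sum_{i\notin S}(|Z_i|-AL_m)_+^2,\qquad W=\sum_{i\notin S}e^{Z_i^2/(2A^2)}\,\mathbf 1\{|Z_i|>AL_p\}.$$
By (A.2) and (3.10), $\mathbb EU\le qM^2/2$. Direct integration gives
$$\mathbb EW\le(2p/\theta)\,\Phi(-\theta AL_p)\le p\,\alpha^{A^2-1}/\theta .$$
If $Z_{(j)}>\tau_j$ for some $j$ with $s+j\ge m$, then the $j$ largest terms of $W$ show that
$$W>\frac{jp}{\alpha(s+j)}\ge\frac{(1-q)p}{\alpha}.$$
If there is no such $j$, every nonzero term of $D$ has $\tau_j\ge AL_m$, so $D\le U$. Markov's inequality and (3.9) therefore give
$$\mathbb P\{D>M^2\}\le\frac{\mathbb EU}{M^2}+\frac{\alpha\,\mathbb EW}{(1-q)p}\le\frac q2+\frac{\alpha^{A^2}}{\theta(1-q)}\le\frac12 .\qquad\square$$

**Proof of Theorem 2.** By (3.11), $\sigma/\sqrt n\le\eta'\lambda/\tau_1$. On $\Omega_t$, (3.11) and (2.1) give
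$$\begin{aligned}
h^Tz&\le\eta'\lambda\{N(h)+\mu\|h_{S^c}\|_2+tF(h)/(\tau_1\sqrt\gamma)\},\\
-h^T\nu&\le\lambda\{\eta_1N(h)+r_2F(h)\},\\
-h_S^Tg_S&\le\lambda w\|h_S\|_2 .
\end{aligned}$$
Add these, and use $\eta'\mu\|h_{S^c}\|_2+w\|h_S\|_2\le(\eta'^2\mu^2+w^2)^{1/2}F(h)$. The result is (3.1) with the radius (3.12), which proves (i).

For (ii), take $t=r\tau_1\sqrt\gamma/(a\eta')$. Then (3.12) is at most $r$, so Theorem 1 applies on $\Omega_t$. By Proposition 2, $\mathbb P(\Omega_t)\ge1-e^{-t^2/2}/2$, which is (3.13). $\square$

**Proof of Corollary 1.** In both (3.8) and (3.10), $M^2=O(s)$. For fixed $t$, the product of $\lambda$ and (3.12) is therefore at most $\lambda(w+r_2)+O(\sigma\sqrt{s/n})$. Apply (3.6) with this radius to bound $F(h)$, and with radius $R$ to get $N(h)\le(1+\xi)\sqrt sF(h)$. Since $\Phi(t)\to1$ as $t\to\infty$, the claim holds with $\beta^o$ in place of $\beta^*$.

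The difference $d=\beta^o-\beta^*$ has $N(d)=0$, so $\phi\|d\|_2^2\le d^T\Sigma d$. Moreover $\mathbb E\,d^T\Sigma d\le\sigma^2s/n$, because $Xd$ is the projection of $\varepsilon$ onto an $s$-dimensional space. The triangle inequality finishes the proof. $\square$

**Proof of Theorem 3.** Let $\delta=\eta-\|z\|_\infty/\lambda_*>0$ and
$$G(u)=(1-\eta+\delta)\|u_{S^c}\|_1-(1-\eta)\xi\|u_S\|_1.$$
For $\hat\beta\in\mathscr B$ we have $h_{S^c}^T\nu_{S^c}\ge0$ and $\|z\|_\infty\le(\eta-\delta)\lambda$. The derivation of (3.2) gives
$$h^T\Sigma h+(1-\eta+\delta)\lambda\|h_{S^c}\|_1+\lambda v_S^Th_S\le Q(h), \tag{A.3}$$
and hence $h^T\Sigma h+\lambda G(h)\le Q(h)$.

On $\mathscr C_1$, $Q(u)\le\bar\kappa\|u\|_2^2\le u^T\Sigma u$. Off $\mathscr C_1$, $Q(u)\le\phi_2\|u\|_1^2$ and $G(u)\ge\delta\xi\|u\|_1/(1+\xi)$. So (3.4) holds with $\tilde G=G$ and $K=\phi_2(1+\xi)^2/(\delta\xi)^2$. By Lemma 1, $\mathscr B$ is covered by the disjoint closed sets
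$$\{b:G(b-\beta^o)\le0\}\quad\text{and}\quad\{b:G(b-\beta^o)\ge\lambda_*/K\}.$$
The first contains $0$, and hence every solution connected to $0$. Such a solution has $h\in\mathscr C_1$.

Now let $h\in\mathscr C_1$. In (i), $\|\Sigma h\|_\infty\le\bar\lambda$, so
$$\phi_1\|h_S\|_1^2/s\le h^T\Sigma h\le\bar\lambda\|h\|_1\le(1+\xi)\bar\lambda\|h_S\|_1 .$$
Thus $\|h_S\|_1\le(1+\xi)\bar\lambda s/\phi_1$, and (i) follows.

In (ii), (A.3) and $Q(h)\le\bar\kappa\|h\|_2^2\le h^T\Sigma h$ force $h_{S^c}=0$ and $h_S^T\Sigma_{S,S}h_S\le\bar\kappa\|h_S\|_2^2$. Both claims follow.

In (iii), insert $Q(h)\le(1-1/C)h^T\Sigma h$ into (A.3) and argue as after (A.1), with $u=-h$. $\square$
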